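\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{asu}{\sc Assumption}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{lemma}{\sc Lemma}
\newdefinition{rmk}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Large Deviation Principle for the Realized Laplace Transform of Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
For high frequency observations of an It\^o semi-martingale, \citet{FHL2020} obtained a large deviation principle for the empirical realized Laplace transform of volatility. In this paper, we give a short proof of their theorem. When the increments are independent, as in the original proof, no error estimate is needed: one rescaled increment is asymptotically normal, and bounded convergence identifies the limit in the G\"artner--Ellis theorem. One Lipschitz bound covers dominated random drift and jumps, and two examples show that some restriction of this kind is necessary. The volatility need not be continuous or bounded away from zero. The same lemma and its proof also lead to the moderate deviation principle and the function-level large deviation principle.
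\end{abstract}
\end{frontmatter}

\section{Introduction}
Let a log-price be modelled by the It\^o semi-martingale
\begin{equation}\label{model}
\dd X_t=a_t\,\dd t+\sigma_t\,\dd W_t+\int_{\R}\delta(t-,x)\,\mu(\dd t,\dd x),\qquad 0\le t\le 1.
\end{equation}
The volatility $\sigma$ is not observed, and its functionals have to be recovered from the increments $\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$. The best known functional is the integrated volatility $\int_0^1\sigma_s^2\,\dd s$. A richer one is the realized Laplace transform of volatility $F$, for which \citet{TT2012} introduced the empirical version $V_n$ (ERLTV):
\[
F(u)=\int_0^1e^{-u\sigma_s^2}\,\dd s,\qquad
V_n(u)=\frac1n\sum_{i=1}^n\cos\big(\sqrt{2nu}\,\Delta_i^nX\big),\qquad u\ge0.
\]
They proved that $V_n$ is consistent and satisfies a central limit theorem.

Tail probabilities of volatility estimators were studied first for quadratic statistics. \citet{DGW1999} treated the realized volatility of a diffusion with deterministic volatility, and \citet{KO2011} worked conditionally on the volatility path. Jumps were included by \citet{M2008}, and by \citet{DJ2015}, who also allow a bounded random drift. For the ERLTV, the large deviation principle (LDP) is the main result of \citet[Theorem 1]{FHL2020}, and theirs is the only proof we know. It compares each increment with $\sigma_{(i-1)/n}\Delta_i^nW$. The jump error is controlled by a trigonometric identity and a fractional moment. The continuous error is expanded at three intermediate points into four terms, which are estimated separately.

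The purpose of this paper is to show that these estimates can be dispensed with. If the increments are independent, then
\[
\frac1n\log\bE\, e^{n\lambda V_n(u)}=\int_0^1\log\bE\exp\Big\{\lambda\cos\big(\sqrt{2nu}\,\Delta^n_{\lceil ns\rceil}X\big)\Big\}\,\dd s ,
\]
and the integrand is bounded by $|\lambda|$. It is therefore enough to find the limit law of \emph{one} rescaled increment, at almost every time $s$. Drift and jumps together form a path of finite variation, which is differentiable almost everywhere and so does not contribute to this limit. What remains is exactly Gaussian.

The reduction to the G\"artner--Ellis theorem and the factorization over increments are those of \citet{FHL2020}. Local normality of rescaled increments is a standard idea in high frequency statistics; see \citet{TT2012} and \citet{JP2012}. The stability of Cram\'er's theorem under weak convergence of the law of the summands is also classical; see \citet{B1984} and \citet{BJ1988}. Our contribution is to combine these ideas so that the error analysis disappears.

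One point about the hypotheses should be made at the outset. The original proof uses independence of the increments of $X$, although the original statement does not list it. For arbitrary locally bounded random coefficients the statement is false (Proposition \ref{counter}). We prove it whenever the increments are independent, and also when they are dependent but the drift and jumps admit a deterministic bound.

Section 2 fixes the setting. Section 3 states the large and moderate deviation principles for fixed $u$, Section 4 the LDP for the function $V_n(\cdot)$, and Section 5 the LDP for unequally spaced observations. The proofs are collected in Section 6. The proof of the main theorem comes first there and does not use the others.

\section{Setup}
The process \eqref{model} is defined on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$, carrying a Brownian motion $W$ and a Poisson measure $\mu$ with compensator $\dd t\otimes\nu(\dd x)$. The coefficients are adapted and c\`adl\`ag in time, and $\sigma$ is independent of $W$. We write $X=X_0+M+R$, where
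\[
M_t=\int_0^t\sigma_s\,\dd W_s,\qquad R_t=\int_0^ta_s\,\dd s+\int_0^t\!\int_\R\delta(s-,x)\,\mu(\dd s,\dd x).
\]
As in \citet{KO2011} and \citet{FHL2020}, we work under the conditional law $\bP$ given the path of $\sigma$, with expectation $\bE$. Thus $\sigma$ is treated as a deterministic c\`adl\`ag function and $M$ is a Wiener integral. The letter $Z$ denotes a standard normal variable.

\begin{asu}\label{asu1}
The total variation $\mathrm{TV}(R)$ of $R$ on $[0,1]$ is almost surely finite.
\end{asu}

\begin{asu}\label{asu2}
Under $\bP$, at least one of the following holds.
\begin{itemize}
\item[] {\rm(Ind)} $X$ has independent increments.
\item[] {\rm(Dom)} $W$ is an $\{\mathcal F_t\}$-Brownian motion, and for some deterministic nondecreasing $H:[0,1]\to\R$,
\[
\bE\big[\,|R_t-R_s|\ \big|\ \mathcal F_s\big]\le H(t)-H(s),\qquad 0\le s\le t\le1 .
\]
\end{itemize}
\end{asu}

\begin{rmk}
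\citet{FHL2020} assume, for some $\beta\in[0,1)$, that
\begin{equation}\label{jump}
\mathbb E\int_0^1\!\int_\R\big(|\delta(s,x)|^p\vee|\delta(s,x)|\big)\,\nu(\dd x)\,\dd s<\infty,\qquad p\in(\beta,1).
\end{equation}
This makes the sum of the absolute jumps integrable. Since $a$ has bounded paths, Assumption \ref{asu1} follows. Condition (Ind) is the property used in their equation (12), and it holds when the coefficients are deterministic. Condition (Dom) lets $a$ and $\delta$ depend on the past. For deterministic $\sigma$, it holds with $H(t)=\int_0^tg(s)\,\dd s$ whenever
\[
|a_s|+\int_\R|\delta(s-,x)|\,\nu(\dd x)\le g(s)
\]
for a deterministic integrable $g$. In particular, it covers a bounded adapted drift together with any deterministic $\delta$ satisfying \eqref{jump}.
\end{rmk}

Random elements $\xi_n$ of a metric space satisfy the LDP with speed $s_n\to0$ and good rate function $I\ge0$ if the level sets of $I$ are compact and, for every Borel set $B$,
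\[
-\inf_{B^\circ}I\le\liminf_{n\to\infty}s_n\log\bP(\xi_n\in B)\le\limsup_{n\to\infty}s_n\log\bP(\xi_n\in B)\le-\inf_{\overline B}I .
\]
Like the original proof, we use the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ1998}.
\begin{itemize}
\item[] (GE) Let $\xi_n$ be real random variables. Suppose that $\Gamma(\lambda)=\lim_ns_n\log\bE\, e^{\lambda\xi_n/s_n}$ exists and is finite and differentiable on $\R$. Then $\xi_n$ satisfies the LDP with speed $s_n$ and good rate function $\sup_\lambda\{\lambda x-\Gamma(\lambda)\}$.
\end{itemize}

\section{Large and moderate deviations of $V_n(u)$: fixed $u$}
We begin with the main theorem.

\begin{theorem}\label{LDP}
Let Assumptions \ref{asu1} and \ref{asu2} hold and let $u\ge0$. Then $V_n(u)$ satisfies the LDP on $\R$ with speed $1/n$ and good rate function
\[
I(x,u)=\sup_{\lambda\in\R}\{\lambda x-\Lambda(\lambda,u)\},\qquad
\Lambda(\lambda,u)=\int_0^1\log\bE\, e^{\lambda\cos(\sqrt{2u}\,\sigma_sZ)}\,\dd s .
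\]
\end{theorem}

\begin{rmk}
When $u\sigma_s^2>0$, the expectation in $\Lambda$ equals
\[
\int_\R\frac1{\sqrt{4\pi u\sigma_s^2}}\exp\Big(-\frac{y^2}{4u\sigma_s^2}+\lambda\cos y\Big)\dd y,
\]
so $I$ is the rate function of \citet[Theorem 1]{FHL2020}. Their requirements that $\sigma$ be uniformly continuous and bounded away from zero are not needed, and neither is the index $\beta$.
\end{rmk}

Assumption \ref{asu2} cannot simply be omitted. In the first model below the drift is locally bounded in the usual sense of stopping times. In the second, all coefficients are bounded by a constant.

\begin{proposition}\label{counter}
Let $\sigma\equiv1$, and let $W$, $\mu$ and the $\mathcal F_0$-measurable variables $A$, $N$ be independent. Consider either of the following models.
\begin{itemize}
\item[1)] $\delta\equiv0$ and $a_t=tA$, where $A$ is standard exponential.
\item[2)] $a\equiv0$, $\nu(\dd x)=x^{-2}1_{(0,1)}(x)\,\dd x$ and $\delta(t,x)=\pi N^{-1/2}1_{\{x>1/(N+1)\}}$, where $\bP(N=k)$ is proportional to $k^{-3}$ for $k\ge1$.
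\end{itemize}
Then \eqref{jump} holds, but the upper bound of Theorem \ref{LDP} fails for $u=1/2$.
\end{proposition}

The next result contains the moderate deviation principle of \citet[Theorem 2]{FHL2020}, with the H\"older exponent lowered from $1/2$ to $1/4$. Its moment condition follows from \eqref{jump} and the bound on $\bE|a_t|$ used in their proof.

\begin{theorem}\label{MDP}
Assume either {\rm(Dom)}, or {\rm(Ind)} together with $\bE\,\mathrm{TV}(R)<\infty$. Let $\sigma\not\equiv0$ be $1/4$-H\"older continuous, let $u>0$, and let $m_n\to\infty$ with $m_n=o(\sqrt n)$. Then $m_n(V_n(u)-F(u))$ satisfies the LDP on $\R$ with speed $m_n^2/n$ and good rate function
\[
x\mapsto \frac{x^2}{\int_0^1(1-e^{-2u\sigma_s^2})^2\,\dd s}.
\]
\end{theorem}

\section{Large deviations of $V_n(\cdot)$}
We now regard $V_n$ as an element of $\mathcal C=\mathcal C([0,1];\R)$, equipped with the supremum norm. The following is Theorem 3 of \citet{FHL2020}, with an explicit rate function.

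\begin{theorem}\label{FLDP}
Under Assumptions \ref{asu1} and \ref{asu2}, $V_n(\cdot)$ satisfies the LDP on $\mathcal C$ with speed $1/n$ and good rate function
\[
I^\infty(\phi)=\sup_\theta\Big\{\int_{[0,1]}\phi\,\dd\theta-\int_0^1\log\bE\exp\Big(\int_{[0,1]}\cos(\sqrt{2u}\,\sigma_sZ)\,\theta(\dd u)\Big)\dd s\Big\},
\]
where $\theta$ ranges over the finite signed measures on $[0,1]$. In particular,
\[
I^\infty(\phi)\ge\sup_{0\le u\le1}I(\phi(u),u)\ge\int_0^1I(\phi(u),u)\,\dd u .
\]
\end{theorem}

\begin{rmk}
The original argument for exponential tightness bounds only $\sup_u|V_n(u)|$. Since balls of $\mathcal C$ are not compact, equicontinuity is also required, and our proof supplies it.
\end{rmk}

\section{Extension: unequally spaced sampling}
Let $X$ be observed at deterministic times $0=t_{n,0}<\dots<t_{n,N_n}\le1$. Put $\ell_{n,i}=t_{n,i}-t_{n,i-1}$ and
\[
\widetilde V_n(u)=\sum_{i=1}^{N_n}\ell_{n,i}\cos\Big(\sqrt{2u/\ell_{n,i}}\,\big(X_{t_{n,i}}-X_{t_{n,i-1}}\big)\Big).
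\]
Define $\tau_n=1/(n\ell_{n,i})$ on $(t_{n,i-1},t_{n,i}]$ and $\tau_n=0$ elsewhere. This is the function $T_n'$ of \citet{FHL2020}, and the next result corresponds to the first part of their Theorem 5. We do not revisit their other statements on unequal sampling, or their function-level moderate deviations.

\begin{theorem}\label{ULDP}
Let Assumption \ref{asu1} and {\rm(Ind)} hold, and suppose that $\tau_n(s)\to\tau(s)\in(0,\infty)$ for almost every $s\in[0,1]$. Then Theorem \ref{LDP} holds for $\widetilde V_n(u)$, with $\Lambda$ replaced by
\[
\widetilde\Lambda(\lambda,u)=\int_0^1\tau(s)\log\bE\, e^{\lambda\cos(\sqrt{2u}\,\sigma_sZ)/\tau(s)}\,\dd s .
\]
\end{theorem}

\section{Proofs}
Put $c_u(y)=\cos(\sqrt{2u}\,y)$. For a bounded Lipschitz function $f:\R\to\R$ with supremum norm $\|f\|$, let
\[
L_n(f)=\frac1n\log\bE\exp\sum_{i=1}^nf(\sqrt n\,\Delta_i^nX),\qquad
\psi_f(v)=\log\bE\, e^{f(\sqrt v\,Z)},\qquad L(f)=\int_0^1\psi_f(\sigma_s^2)\,\dd s .
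\]

\begin{lemma}\label{key}
Under Assumptions \ref{asu1} and \ref{asu2}, $L_n(f)\to L(f)$ for every bounded Lipschitz $f$.
\end{lemma}

\noindent\textbf{Proof:}
For $s\in(0,1]$ and $i=\lceil ns\rceil$, the variable $\sqrt n\,\Delta_i^nM$ is centred normal with variance
\[
v_n(s)=n\int_{(i-1)/n}^{i/n}\sigma_r^2\,\dd r .
\]
We have $v_n(s)\to\sigma_s^2$ at every continuity point of $\sigma$, hence almost everywhere.

\emph{Case} (Ind). By independence,
\begin{equation}\label{identity}
L_n(f)=\int_0^1\log\bE\, e^{f(\sqrt n\,\Delta^n_{\lceil ns\rceil}X)}\,\dd s .
\end{equation}
A path of finite variation is differentiable at almost every $s$, and at such a point $\Delta^n_{\lceil ns\rceil}R=O(1/n)$. By Fubini's theorem, for almost every $s$ we therefore have $\sqrt n\,\Delta^n_{\lceil ns\rceil}R\to0$ almost surely, and hence $\sqrt n\,\Delta^n_{\lceil ns\rceil}X\to\sigma_sZ$ in law. So the integrand in \eqref{identity} tends to $\psi_f(\sigma_s^2)$ almost everywhere. It is bounded by $\|f\|$, and bounded convergence applies.

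\emph{Case} (Dom). Write $\bE_i=\bE[\,\cdot\mid\mathcal F_{(i-1)/n}]$, so that $\psi_f(v_n(i/n))=\log\bE_i\,e^{f(\sqrt n\,\Delta_i^nM)}$. The function $e^f$ has Lipschitz constant at most $e^{\|f\|}\mathrm{Lip}(f)$, and the logarithm has Lipschitz constant $e^{\|f\|}$ on $[e^{-\|f\|},\infty)$. With $C_f=e^{2\|f\|}\mathrm{Lip}(f)$, this gives
\begin{equation}\label{onestep}
\Big|\log\bE_i\,e^{f(\sqrt n\,\Delta_i^nX)}-\psi_f(v_n(i/n))\Big|\le C_f\sqrt n\;\bE_i|\Delta_i^nR|\le C_f\sqrt n\,\Delta_i^nH .
\end{equation}
Both $\psi_f(v_n(i/n))$ and the last bound are deterministic. Conditioning successively for $i=n,\dots,1$, we obtain
\begin{equation}\label{rate}
\Big|L_n(f)-\int_0^1\psi_f(v_n(s))\,\dd s\Big|\le\frac{C_f\,(H(1)-H(0))}{\sqrt n}.
\end{equation}
Since $\psi_f$ is bounded and continuous, the integral tends to $L(f)$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{LDP}:}
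By Lemma \ref{key},
\[
\frac1n\log\bE\, e^{n\lambda V_n(u)}=L_n(\lambda c_u)\longrightarrow L(\lambda c_u)=\Lambda(\lambda,u).
\]
The integrand defining $\Lambda$ vanishes at $\lambda=0$. Its derivative in $\lambda$ is a weighted mean of a cosine, and so lies in $[-1,1]$. Hence $\Lambda(\cdot,u)$ is finite and differentiable, and (GE) applies. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition \ref{counter}:}
Condition \eqref{jump} is trivial in model 1). In model 2) its left side is at most $\pi\bE N<\infty$, because $\nu((1/(N+1),1))=N$.

Take $u=1/2$. Since $\Lambda(0,u)=0$ and $\partial_\lambda\Lambda(0,u)=e^{-1/2}>1/2$, some $\lambda<0$ satisfies $\lambda/2-\Lambda(\lambda,u)>0$. Thus $\inf_{x\le1/2}I(x,u)>0$, and it suffices to show that $\bP(V_n(u)\le1/2)=e^{-o(n)}$. Put $Z_i=\sqrt n\,\Delta_i^nW$.

In model 1), $\sqrt n\,\Delta_i^nX=Z_i+r_iA/\sqrt n$ with $r_i=(i-1/2)/n$. On the event $\{0\le A-\pi\sqrt n\le1\}$, the statistic $V_n(u)$ is within $n^{-1/2}$ of $S_n=n^{-1}\sum_i\cos(Z_i+\pi r_i)$. The variable $S_n$ is independent of $A$ and has variance at most $1/n$. Its mean is $e^{-1/2}n^{-1}\sum_i\cos(\pi r_i)=0$, because $r_{n+1-i}=1-r_i$. By Chebyshev's inequality, for large $n$,
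\[
\bP(V_n(u)\le1/2)\ge\tfrac12(1-e^{-1})\,e^{-\pi\sqrt n}.
\]

In model 2), given $N=n$, we have $\sqrt n\,\Delta_i^nX=Z_i+\pi P_i$, where the $P_i$ are Poisson with mean one and all these variables are independent. Then $V_n(u)$ has conditional mean $e^{-1/2}e^{-2}<1/2$ and conditional variance at most $1/n$. For large $n$ this gives $\bP(V_n(u)\le1/2)\ge\frac12\bP(N=n)$, which is of order $n^{-3}$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{MDP}:}
The bound \eqref{rate} holds in both cases. Indeed, under (Ind), let $H(t)$ be the expected variation of $R$ on $[0,t]$. Then \eqref{onestep} holds with $\bE$ in place of $\bE_i$, and we sum over $i$.

The variable $c_u(\sqrt v\,Z)$ has mean $e^{-uv}$ and variance $\frac12(1-e^{-2uv})^2$. It is bounded by one, so the third derivative of $t\mapsto\psi_{tc_u}(v)$, a third central moment under a tilted law, is bounded by $8$. Hence, uniformly in $v\ge0$,
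\[
\psi_{tc_u}(v)=te^{-uv}+\frac{t^2}4(1-e^{-2uv})^2+O(|t|^3).
\]
Apply \eqref{rate} to $f=\lambda c_u/m_n$, for which $C_f=O(1/m_n)$. We get
\begin{align*}
\frac{m_n^2}n\log\bE\, e^{\lambda n(V_n(u)-F(u))/m_n}
={}&\lambda m_n\int_0^1\big(e^{-uv_n(s)}-e^{-u\sigma_s^2}\big)\,\dd s\\
&+\frac{\lambda^2}4\int_0^1\big(1-e^{-2uv_n(s)}\big)^2\,\dd s+O\Big(\frac1{m_n}+\frac{m_n}{\sqrt n}\Big).
\end{align*}
On each sampling interval, $v_n$ is constant and $\sigma^2-v_n$ has integral zero. The linear term in the expansion of $e^{-u\sigma_s^2}$ about $v_n(s)$ therefore integrates to zero, and
\[
\Big|\int_0^1\big(e^{-uv_n(s)}-e^{-u\sigma_s^2}\big)\,\dd s\Big|\le\frac{u^2}2\int_0^1\big(\sigma_s^2-v_n(s)\big)^2\,\dd s=O(n^{-1/2})
\]
by H\"older continuity. The limit in (GE) is thus $\frac{\lambda^2}4\int_0^1(1-e^{-2u\sigma_s^2})^2\,\dd s$, whose Legendre transform is the stated rate function. \hfill$\Box$

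\bigskip
\noindent\textbf{Proof of Theorem \ref{FLDP}:}
We use the Banach space form of (GE) \citep[Corollary 4.6.14]{DZ1998}. It says that if $\xi_n$ is exponentially tight, and $\Gamma(\theta)=\lim_nn^{-1}\log\bE\, e^{n\langle\theta,\xi_n\rangle}$ is finite and G\^ateaux differentiable on the dual space, then $\xi_n$ satisfies the LDP with speed $1/n$ and good rate function $\sup_\theta\{\langle\theta,\cdot\rangle-\Gamma(\theta)\}$.

For a finite signed measure $\theta$ on $[0,1]$, the function $f_\theta=\int c_u\,\theta(\dd u)$ is bounded and Lipschitz. Lemma \ref{key} gives $\Gamma(\theta)=L(f_\theta)$ for $\xi_n=V_n$. This is G\^ateaux differentiable, by differentiation under the integral as in Theorem \ref{LDP}.

For exponential tightness, let $w(\phi,h)=\sup_{|u-u'|\le h}|\phi(u)-\phi(u')|$ and $g_h(y)=\min(2,\sqrt{2h}\,|y|)$. Since $|c_u-c_{u'}|\le g_h$ when $|u-u'|\le h$,
\[
w(V_n,h)\le\frac1n\sum_{i=1}^ng_h(\sqrt n\,\Delta_i^nX).
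\]
Fix an integer $k\ge1$ and put $\lambda=k(k+1)$. As $h\downarrow0$, the number $L(\lambda g_h)$ and each $L_n(\lambda g_h)$ decrease to zero. Choose $h>0$ with $L(\lambda g_h)<1$. By Lemma \ref{key}, $L_n(\lambda g_h)\le1$ for all but finitely many $n$, and for a smaller value $h_k>0$ this holds for all $n$. Markov's inequality yields
\[
\bP\big(w(V_n,h_k)>1/k\big)\le e^{-(k+1)n}e^{n}=e^{-kn}.
\]
The set $K_j=\{\phi:\|\phi\|\le1,\ w(\phi,h_k)\le1/k\text{ for all }k\ge j\}$ is compact by the Arzel\`a--Ascoli theorem, and $\bP(V_n\notin K_j)\le2e^{-jn}$. This proves exponential tightness, and hence the LDP. Restricting $\theta$ to multiples of the point mass at $u$ gives $I^\infty(\phi)\ge I(\phi(u),u)$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{ULDP}:}
For $s\in(t_{n,i-1},t_{n,i}]$, put $Y_n(s)=(X_{t_{n,i}}-X_{t_{n,i-1}})/\sqrt{\ell_{n,i}}$. The integral of $\tau_n$ over this interval is $1/n$, so independence gives
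\[
\frac1n\log\bE\, e^{n\lambda\widetilde V_n(u)}=\int_0^{t_{n,N_n}}\tau_n(s)\log\bE\, e^{\lambda c_u(Y_n(s))/\tau_n(s)}\,\dd s .
\]
The integrand is bounded by $|\lambda|$. Almost every $s$ lies, for large $n$, in a sampling interval of length $1/(n\tau_n(s))\to0$. As in case (Ind) of Lemma \ref{key}, it follows that $Y_n(s)\to\sigma_sZ$ in law for almost every $s$. By bounded convergence the limit is $\widetilde\Lambda(\lambda,u)$. Its integrand again has a derivative in $\lambda$ bounded by one, so (GE) applies. \hfill$\Box$

\end{document}
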